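\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hbin}{h_2}
\newcommand{\B}{\mathsf{B}}
\newcommand{\MI}{\mathcal I}
\newcommand{\Mob}{\mathcal M}
\DeclareMathOperator{\Var}{Var}
\title{When Accuracy Costs More Than Information:\\ Cap-Independent Thermodynamic Gaps in Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Does the thermodynamic gap between accuracy and information require fast transitions? Wu showed that meeting an error target costs more entropy production than meeting its mutual-information threshold, for a uniform bit, a finite symmetric experiment, a two-state memory, and a sufficiently large cap on the transition rates. We remove the restriction on the cap. For the same experiments and every target strictly between the Bayes error and chance, the information cost is at most $\alpha_*$ times the accuracy cost, for every cap, duration, mobility budget, and finite memory graph. The factor $\alpha_*<1$ depends only on the Bayes error and the target, and is best possible over this class.

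A bound of the same form holds in three further settings: arbitrary binary priors and experiments above an explicit error level; symmetric multiclass experiments at targets below $1/2$; and arbitrary multiclass experiments with sufficiently small Bayes error. Some restriction is necessary. Every nonuniform binary prior has an experiment for which the two costs of a two-state memory coincide at all interior targets and all caps.

For a two-state memory we also give an exact variational formula for the finite-cap cost. For symmetric binary experiments and all but finitely many targets, we determine the exponential rates at which both optimal costs approach their transport bounds. Costs refer to the writing stage only.
\end{abstract}

\section{Introduction}
Does the thermodynamic gap between accuracy and information require fast transitions? Consider a memory that starts from reset and is written from noisy data in time $\tau$, with mobility budget $\B$ and transition rates at most $\Lambda$. Let $C_T$ be the infimum of the entropy production needed to classify with error at most $\epsilon$. Let $C_I$ be the infimum needed to store only as much information about the label as that accuracy requires. Clearly $C_I\le C_T$.

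Wu~\cite[Theorem~8]{Wu} proved that $C_I<C_T$ for a uniform bit, a finite symmetric experiment, a two-state memory, and a target strictly between the Bayes error $r$ and $1/2$, provided $\Lambda$ is sufficiently large. That proof compares an explicit protocol with a transport lower bound. It needs a large cap because the protocol must come close to its own transport bound.

We compare the two problems directly, by converting each task-feasible protocol into a cheaper information-feasible one. For Wu's experiments and targets, Theorem~\ref{thm:main} gives
\begin{equation}
 C_I\le\alpha_*C_T,\qquad \alpha_*=\alpha_*(r,\epsilon)<1,
\end{equation}
for all $\tau,\B,\Lambda$ and every finite memory graph. Equality occurs on a star graph (Proposition~\ref{prop:sharp}). For a two-state memory, the costs are finite and distinct exactly when
\begin{equation}
 \Lambda\tau>\ln\frac{1/2-r}{\epsilon-r}.
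 \label{eq:threshold}
\end{equation}

The theorem also covers any binary prior and experiment once $\epsilon$ exceeds an explicit level $\bar r$, which equals $r$ under symmetry. With more than two classes it covers symmetric experiments when $\epsilon<1/2$, doubly symmetric experiments at all interior targets, and arbitrary experiments whose Bayes error is small enough in terms of the prior and the target. Theorem~\ref{thm:priors} shows that, for each nonuniform binary prior, the level $\bar r$ cannot be lowered in general.

We also sharpen the quantitative part of Wu's theorem, which has an error term of order $1/\Lambda$. Theorem~\ref{thm:exact} gives the exact finite-cap cost of every two-state encoder. For symmetric binary experiments and all but finitely many targets, both optima exceed their transport bounds by an exponentially small amount, and Theorem~\ref{thm:rate} identifies the exponent.

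\section{Related work and attribution}
\paragraph{Accuracy and information constraints.}
The question, the control model, and the information threshold are Wu's~\cite{Wu}. So is the idea of exploiting slack in Fano's inequality by scaling an encoder towards reset. We apply that scaling to a whole trajectory, and we show that the slack can be created in any task-feasible protocol at no cost. Nagase and Sagawa~\cite{NagaseSagawa} optimize information gain at given transport cost. Mulder, ten Wolde, and Ouldridge~\cite{MulderCopy} find that unequal copying accuracies lower the work of a finite-time copy cycle at fixed information. Their model fixes the relaxation rate and optimizes the initial memory distribution.

\paragraph{Rate--distortion and classification.}
Fano's inequality, convexity of information in the channel, and the structure of optimal test channels used in Section~\ref{sec:stat} are classical~\cite{CoverThomas}. Hasegawa~\cite{Hasegawa} bounds classification error by entropy production and activity for time-independent rates; see also Aslyamov and Esposito~\cite{AslyamovEsposito}. Our subject is the comparison of two controlled optima.

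\paragraph{Transport and convexity.}
The mobility form of the transport bound is due to Vu and Saito~\cite{VuSaito}. Our averaging of protocols rests on convexity of the action in current variables, an idea from dynamical optimal transport~\cite{BenamouBrenier,ErbarMaas}. The additional fact needed here is that the rate cap is also a convex constraint on occupation, current, and mobility.

\paragraph{Two-state control with bounded rates.}
Reducing two-state optimal control to a quadrature through a constant of motion is an established method~\cite{Esposito,Diana,MulderReset}. Theorem~\ref{thm:exact} is a convex-duality version of it, with both rates capped and a mobility budget shared among observations. The trajectory in Proposition~\ref{prop:sharp} is an analogue of the optimum with one fixed rate discussed in~\cite{MulderReset}. Zhen et al.~\cite{Zhen} study exponential and inverse-linear regimes of the work penalty in bit reset. Our exponents concern a different quantity, the excess over the transport bound at fixed mobility.

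\section{Statistical and physical problem setup}
The label $Y$ takes $N\ge2$ values with prior $\pi_y>0$. The observation $D$ is finite, with $w_d=\Prob(D=d)>0$ and Bayes error $r$. The chance error is $\epsilon_0=1-\max_y\pi_y$. Throughout the paper the target is \emph{interior}, and we set
\begin{equation}
 r<\epsilon<\epsilon_0,\qquad
 \theta=\frac{\epsilon_0-\epsilon}{\epsilon_0-r}\in(0,1).
\end{equation}
Logarithms are natural, and $\hbin$ is the binary entropy.

A \emph{memory graph} is a finite connected graph with at least $N$ vertices, one of which is the reset state $0$. An encoder draws a vertex $M$ from a law depending on $D$. It is \emph{task-feasible} if some decision $\hat Y=\hat y(M)$ has $\Prob(\hat Y\ne Y)\le\epsilon$.

Let $\mathcal W_\epsilon$ be the compact convex set of channels $W(a\mid y)=\Prob(\hat Y=a\mid Y=y)$ that factor through $D$ and have error at most $\epsilon$. Writing $I(W)=I(Y;\hat Y)$, put
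\begin{equation}
 R=R_D^Y(\epsilon)=\min_{W\in\mathcal W_\epsilon}I(W).
 \label{eq:R}
\end{equation}
By data processing, $R$ is also the least $I(Y;M)$ among task-feasible encoders, as in~\cite{Wu}. An encoder is \emph{information-feasible} if $I(Y;M)\ge R$. Since $\epsilon<\epsilon_0$, we have $R>0$. Every minimizer in \eqref{eq:R} has error exactly $\epsilon$, because mixing it with a constant decision lowers its information.

For a two-state memory we write $k_d=\Prob(M=1\mid D=d)$ and $q=\sum_dw_dk_d$. If in addition $Y$ is a uniform bit, put
\begin{equation}
 s_d=2\Prob(Y=1\mid D=d)-1,\qquad A=\sum_dw_ds_dk_d .
\end{equation}
Then $\sum_dw_d(s_d)_+=\sum_dw_d(-s_d)_+=\frac12-r$. The best decoder has error $\frac12-|A|$, and
\begin{equation}
 I(Y;M)=\MI(q,A):=\hbin(q)-\tfrac12\hbin(q-A)-\tfrac12\hbin(q+A).
\end{equation}

A \emph{symmetry} is a pair of permutations, of the labels and of the observations, that preserves $P_{Y,D}$. The experiment is \emph{symmetric} if its symmetries act transitively on labels. It is \emph{doubly symmetric} if they act transitively on ordered pairs of distinct labels. In both cases the prior is uniform. For $N=2$, both notions give the experiments of~\cite{Wu}.

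\section{Channels at the information threshold}\label{sec:stat}
\subsection{Binary labels with an arbitrary prior}
Let the labels be $0$ and $1$, and define
\begin{equation}
 U_b=\{d:\Prob(Y=b\mid D=d)>\tfrac12\},\qquad
 e_b=\Prob(Y\ne b\mid D\in U_b),\qquad
 \bar r=\max\{r,e_0,e_1\}.
\end{equation}
Both sets are nonempty because $r<\epsilon_0$. The Bayes error is an average of $e_0$, $e_1$, and $1/2$, so $\bar r=r$ for symmetric experiments. For any experiment on a uniform bit, $\Prob(D\in U_b)(1-2e_b)=\frac12-r$ for both $b$. Hence $\Prob(D\in U_b)\le\frac12+r$, which gives $\bar r\le2r/(1+2r)$.

Suppose a channel outputs $b$ with probability $q$, and this output is wrong with conditional probability $e<1/2$. The total error is then $\pi_b-z$, where $z=q(1-2e)$ is the \emph{gain}. The information is
\begin{equation}
 \Phi_b(z,e)=\hbin(\pi_b)-q\hbin(e)-(1-q)\hbin(e'),\qquad
 q=\frac z{1-2e},\quad e'=\frac{\pi_b-q(1-e)}{1-q},
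\end{equation}
where $e'$ is the conditional error of the other output. Put $\delta_b=\pi_b-\epsilon$. The pair $(z,e)=(\delta_b,\epsilon)$ describes a valid channel, with $e'=\epsilon$. The masses $qe$ and $q(1-e)$ increase with $z$ and $e$, so $\Phi_b$ is defined on all of $[0,\delta_b]\times[0,\epsilon]$.

\begin{lemma}[Binary information surplus]\label{lem:binary}
On this rectangle, $\Phi_b$ is strictly increasing in $z$ and, for $z>0$, strictly decreasing in $e$. If $\epsilon>\bar r$, then $R=\hbin(\pi_1)-\hbin(\epsilon)$, and there is a unique $\alpha_b\in(0,1)$ with
\begin{equation}
 \Phi_b(\alpha_b\delta_b,\bar r)=R.
 \label{eq:alpha}
\end{equation}
\end{lemma}
\begin{proof}
At fixed $e$ the channel is affine in $z$, so $\Phi_b$ is convex in $z$. It vanishes at $z=0$ and is positive for $z>0$, since $1-e>\pi_b$. It is therefore strictly increasing.

Raising $e$ at fixed $z>0$ moves equal masses of the two labels to output $b$. The derivative of the information with respect to that common mass is
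\begin{equation}
 \ln\frac{e(1-e)}{e'(1-e')}.
 \label{eq:derivative}
\end{equation}
Let $0<e<\epsilon$. From $qe+(1-q)e'=\pi_b-z\ge\epsilon$ we get $e'>e$. From $q(1-e)+(1-q)e'=\pi_b<1-e$ we get $e'<1-e$. Thus \eqref{eq:derivative} is negative.

Now let $\epsilon>\bar r$. For each $b$, output $b$ with a constant probability on $U_b$, and output the other label otherwise. As this probability runs from $0$ to $1$, the error runs from $\pi_b$ to $r$. Choose it so that the error is $\epsilon$. Output $b$ then has conditional error $e_b<\epsilon$, so the other output has conditional error above $\epsilon$. By continuity, some mixture of these two channels has both conditional errors equal to $\epsilon$. It attains Fano's lower bound $\hbin(\pi_1)-\hbin(\epsilon)$. Finally, $\Phi_b(\delta_b,\bar r)>\Phi_b(\delta_b,\epsilon)=R>0$, which gives \eqref{eq:alpha}.
\end{proof}

We write $\alpha_*=\max\{\alpha_0,\alpha_1\}$. It depends only on $\pi$, $\bar r$, and $\epsilon$. For a uniform prior, $\Phi_0=\Phi_1$ and $\alpha_0=\alpha_1$.

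\subsection{Any number of labels}
Let $B_a$ be the set of observations for which $a$ is a posterior mode, ties included. Put $\beta_a=\Prob(D\in B_a\mid Y=a)$. A Bayes rule errs whenever $Y=a$ and $D\notin B_a$, so
\begin{equation}
 \sum_a\pi_a(1-\beta_a)\le r.
 \label{eq:beta}
\end{equation}

\begin{proposition}[Diagonal of an information-minimizing channel]\label{prop:recall}
For every prior $\pi$ and $0<\epsilon<\epsilon_0$ there is $r_0(\pi,\epsilon)\in(0,\epsilon)$ with the following property. Suppose the experiment is symmetric and $\epsilon<1/2$, or it is doubly symmetric, or $r<r_0(\pi,\epsilon)$. Then every minimizer $W$ in \eqref{eq:R} satisfies
\begin{equation}
 W(a\mid a)<\beta_a\qquad\text{for all labels }a.
 \label{eq:recall}
\end{equation}
\end{proposition}
\begin{proof}
\textit{Symmetric experiments.} All $\beta_a$ are equal, so $\beta_a\ge1-r$ by \eqref{eq:beta}. The images of $W$ under the symmetries are minimizers. By convexity, so is their average $\overline W$. The output of $\overline W$ is uniform, and its matrix of posteriors $V_{ay}=\Prob(Y=y\mid\hat Y=a)$ has diagonal entries $1-\epsilon$.

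The matrix $V$ is invertible. If $\epsilon<1/2$, it is strictly diagonally dominant. Under double symmetry, all its off-diagonal entries equal $\epsilon/(N-1)<1-\epsilon$.

Realize $\overline W$ by drawing a uniform symmetry $G$, independent of $Y$, and using the corresponding image of $W$. All these channels have the same information, so $H(Y\mid\hat Y,G)=H(Y\mid\hat Y)$. Hence $W$ has posterior $V_{a\cdot}$ at every output $a$ that it uses. Its output law $(q_a)$ therefore solves $\sum_aq_aV_{ay}=1/N$, and must be uniform. It follows that $W(a\mid a)=1-\epsilon<1-r\le\beta_a$.

\textit{Small Bayes error.} Let $R_0(\epsilon)>0$ be the minimum information over all channels with error at most $\epsilon$, whether or not they factor through $D$. The function $R_0$ is convex, and hence continuous at $\epsilon$.

If no $r_0$ exists, then by \eqref{eq:beta} there are experiments with $r_n\to0$, minimizers $W_n$, and a label $a$ such that $W_n(a\mid a)\ge1-r_n/\pi_a$. Fix $\epsilon'\in(0,\epsilon)$ and feed the Bayes decision into a channel attaining $R_0(\epsilon')$. The composite channels converge to that channel, so $\limsup_nI(W_n)\le R_0(\epsilon')$. A limit point $W$ of $(W_n)$ thus attains $R_0(\epsilon)$ and has $W(a\mid a)=1$.

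Since $I(W)>0$, some output $a'\ne a$ has positive probability, although $W(a'\mid a)=0$. Mix into $W$, with weight $t$, a strictly positive channel of error at most $\epsilon$. The entropy $H(Y\mid\hat Y)$ is a sum over outputs of nonnegative concave functions of $t$, so each term loses at most $O(t)$. The term of $a'$ gains at least a positive multiple of $t\ln(1/t)$ as $t\downarrow0$. The information therefore falls below $R_0(\epsilon)$, a contradiction.
\end{proof}

\section{Physical writing under an arbitrary rate cap}
\subsection{Admissible protocols}
We use the model of~\cite{Wu} on a general memory graph. Fix $\tau,\B,\Lambda>0$. The observation is frozen during writing, and each value $d$ defines a \emph{sector}. A protocol assigns to each sector and oriented edge a rate $\lambda^d_{ij}(t)\in[0,\Lambda]$. Rates are piecewise continuous, meaning continuous outside a finite set of times. The conditional law $p^d(t)$ of the memory solves the master equation from the reset state.

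For an edge with conditional fluxes $u=p^d_i\lambda^d_{ij}$ and $v=p^d_j\lambda^d_{ji}$, the current, mobility, and entropy-production rate are
\begin{equation}
 J=u-v,\qquad m=\frac{J}{\ln(u/v)},\qquad \sigma=J\ln\frac uv=\frac{J^2}m .
\end{equation}
If $u=v$, then $m=u$ and $\sigma=0$. If exactly one flux vanishes, then $m=0$ and $\sigma=\infty$. Put
\begin{equation}
 \Sigma=\sum_dw_d\sum_{\rm edges}\int_0^\tau\sigma\,\dd t,\qquad
 \Mob=\sum_dw_d\sum_{\rm edges}\int_0^\tau m\,\dd t .
\end{equation}
A protocol is admissible if $\Mob\le\B$. The costs $C_T$ and $C_I$ are the infima of $\Sigma$ over admissible protocols whose terminal encoder is task-feasible and information-feasible, respectively. An empty infimum is $+\infty$. Cauchy--Schwarz gives the transport bound~\cite{VuSaito}
\begin{equation}
 \Sigma\ge\Prob(M_\tau\ne0)^2/\B .
 \label{eq:transport}
\end{equation}

\subsection{Three operations that respect the cap}
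\begin{lemma}[Pruning, thinning, and pooling]\label{lem:operations}
Each of the following operations maps admissible protocols to admissible protocols with the same $\tau,\B,\Lambda$.
\begin{enumerate}
\item \emph{Pruning} leaves chosen sectors at reset. It does not increase $\Sigma$.
\item \emph{Thinning} by $\alpha\in(0,1)$ replaces every $p^d(t)$ by $\alpha p^d(t)+(1-\alpha)\mathbf 1_{\{0\}}$. It multiplies $\Sigma$ by $\alpha$.
\item \emph{Pooling} a set $U$ of sectors replaces each $p^d(t)$, $d\in U$, by the $w$-weighted average $\bar p(t)$ over $U$. It does not increase $\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
To prune, set the rates in the chosen sectors to zero.

To thin, multiply the rates out of the reset state by
\begin{equation}
 \frac{\alpha p^d_0(t)}{\alpha p^d_0(t)+1-\alpha}\le1,
\end{equation}
and keep all other rates. Along the new path every flux is $\alpha$ times the old one, so the master equation holds. Both $m$ and $\sigma$ are homogeneous of degree one in the fluxes.

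To pool, express the fluxes as $u=\varphi(J,m)$ and $v=\varphi(-J,m)$, where
\begin{equation}
 \varphi(J,m)=\frac J2+\frac J2\coth\frac J{2m},\qquad
 \varphi(0,m)=m,\quad\varphi(J,0)=J_+ .
\end{equation}
The function $x\coth x$ is convex, with second derivative $2(x\coth x-1)/\sinh^2x$. Thus $\varphi$ is a linear function plus the perspective of a convex function. It is jointly convex and continuous on $\mathbb R\times[0,\infty)$.

On each edge, let $\bar J$ and $\bar m$ be the weighted averages over $U$, and use the fluxes $\varphi(\pm\bar J,\bar m)$. They have current $\bar J$ and mobility $\bar m$. So they drive the path $\bar p$ and leave $\Mob$ unchanged. By convexity, each flux out of state $i$ is at most the average of the old ones, hence at most $\Lambda\bar p_i$. Divide by $\bar p_i$ to obtain rates in $[0,\Lambda]$, using rate zero where $\bar p_i=0$. A positive occupation stays positive under bounded rates, so the new rates are piecewise continuous. Finally, $J^2/m$ is jointly convex, so $\Sigma$ does not increase.
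\end{proof}

\subsection{Exact cost of a two-state encoder}
For a two-state memory, let $C(k)$ be the infimum of $\Sigma$ over admissible protocols ending at $k$. For $0<x<1$, $f>0$, and $F,\mu\ge0$, define
\begin{equation}
 T(x,f)=\max\Bigl\{\frac1{x(\ee^f-1)},\ \frac1{(1-x)(1-\ee^{-f})}\Bigr\},\qquad
 g_{F,\mu}(x)=\inf_{f>0}\Bigl\{f+\frac{F^2}f+\mu T(x,f)\Bigr\}.
 \label{eq:g}
\end{equation}
Note that $g_{F,\mu}\ge g_{F,0}=2F$.

\begin{theorem}[Exact finite-cap cost]\label{thm:exact}
For a two-state memory, $C(k)$ is finite if and only if $\max_dk_d<1-\ee^{-\Lambda\tau}$. In that case
\begin{equation}
 C(k)=\max_{F\ge0,\ \mu_d\ge0}
 \Bigl\{\sum_dw_d\Bigl[\int_0^{k_d}g_{F,\mu_d}(x)\,\dd x-\mu_d\Lambda\tau\Bigr]-F^2\B\Bigr\}.
 \label{eq:dual}
\end{equation}
Thus $C_T$ and $C_I$ are infima of this expression over finite-dimensional sets of encoders.
\end{theorem}
\begin{proof}
Sectors with $k_d=0$ can be pruned and given $\mu_d=0$, so we ignore them.

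\textit{Step 1: lower bound.} Take an admissible protocol with $\Sigma<\infty$ and fix a sector. Let $x(t)=p_1^d(t)$, so that $\dot x=J$. At almost every time with $J>0$, both fluxes are positive. In terms of the force $f=\ln(u/v)$, they are
\begin{equation}
 u=\frac J{1-\ee^{-f}},\qquad v=\frac J{\ee^f-1}.
 \label{eq:fluxes}
\end{equation}
The two caps $u\le\Lambda(1-x)$ and $v\le\Lambda x$ say exactly that $JT(x,f)\le\Lambda$. Since $T(x,f)>1/(1-x)$, integration gives $\Lambda\tau>-\ln(1-k_d)$. Moreover $\sigma=Jf$ and $m=J/f$, so almost everywhere
\begin{equation}
 \sigma+F^2m+\mu_d\Lambda\ge J_+\,g_{F,\mu_d}(x).
\end{equation}
The path crosses every level in $(0,k_d)$ upwards, and $g_{F,\mu_d}\ge0$. The time integral of the right side is therefore at least $\int_0^{k_d}g_{F,\mu_d}\,\dd x$. Summing over sectors and using $\Mob\le\B$ proves ``$\ge$'' in \eqref{eq:dual}.

\textit{Step 2: realizing a force profile.} A \emph{profile} is a continuous function $f_d:(0,k_d]\to(0,\infty)$ such that $f_d$ and $T(x,f_d(x))$ are integrable. Then $1/f_d\le T(x,f_d)$ is integrable too. Suppose that
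\begin{equation}
 \int_0^{k_d}T(x,f_d(x))\,\dd x\le\Lambda\tau\quad\text{for all }d,\qquad
 \sum_dw_d\int_0^{k_d}\frac{\dd x}{f_d(x)}\le\B .
 \label{eq:profile}
\end{equation}
Define $x(t)$ by inverting $t=\Lambda^{-1}\int_0^xT(x',f_d(x'))\,\dd x'$. Use the fluxes \eqref{eq:fluxes} with $J=\dot x=\Lambda/T$, and switch the edge off once $x$ reaches $k_d$. This protocol is admissible and has
\begin{equation}
 \Sigma=\sum_dw_d\int_0^{k_d}f_d(x)\,\dd x .
 \label{eq:profilecost}
\end{equation}

\textit{Step 3: duality.} Since $T$ is convex in $f$, minimizing \eqref{eq:profilecost} under \eqref{eq:profile} is a convex problem with finitely many constraints. The profile $f^{(n)}(x)=n+\ln(1+1/x)$ has $T\le(1+\ee^{-n})/(1-x)$ and $1/f^{(n)}\le1/n$. If $\max_dk_d<1-\ee^{-\Lambda\tau}$, it satisfies all constraints strictly for large $n$. In particular $C(k)<\infty$.

For a convex problem with finite value and a strictly feasible point, the value equals the maximum, over nonnegative multipliers, of the infimum of the Lagrangian~\cite[Section~8.6]{Luenberger}. Take the multipliers to be $w_d\mu_d$ and $F^2$. It remains to check that the infimum over profiles can be taken pointwise.

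For $\mu>0$, the expression minimized in \eqref{eq:g} is jointly continuous and strictly convex in $f$. It diverges as $f\to0$ and $f\to\infty$, uniformly in $x$. Its unique minimizer is therefore continuous in $x$. Testing with $f^{(1)}$ shows that $g_{F,\mu}$ is integrable on $(0,k_d]$, so this minimizer is a profile. The case $\mu=0$ follows by letting $\mu\downarrow0$ and using dominated convergence.
\end{proof}

\begin{corollary}[Exponentially small excess cost]\label{cor:protocol}
Let a two-state encoder have $q>0$ and $\max_dk_d\le\kappa<1$. Put $F=q/\B$ and $c=1/(\ee^F-1)$. If $0<\eta\le1$ and
\begin{equation}
 \Lambda\tau\ge c\Bigl(1+\ln\frac1\eta\Bigr)+(1+c)\ln\frac1{1-\kappa},
 \label{eq:time}
\end{equation}
then $C(k)\le q^2/\B+q\eta$.
\end{corollary}
\begin{proof}
Use Step 2 with $f_d(x)=F+(\ln(\eta k_d/x))_+$. The cost is $q(F+\eta)$, and the mobility is at most $q/F=\B$. Bound $T$ by the sum of its two branches. The first branch is at most $c/(\eta k_d)$ for $x\le\eta k_d$, and equals $c/x$ beyond that point. The second is at most $(1+c)/(1-x)$. So \eqref{eq:time} implies \eqref{eq:profile}.
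\end{proof}

\section{A strict physical gap at every feasible rate cap}
The main theorem combines Section~\ref{sec:stat} with Lemma~\ref{lem:operations}. It does not require solving either control problem.

\begin{theorem}[Cap-independent physical gap]\label{thm:main}
Let $r<\epsilon<\epsilon_0$, and assume one of the following:
\begin{enumerate}
\item[(a)] $N=2$ and $\epsilon>\bar r$, with any prior and any experiment;
\item[(b)] the experiment is doubly symmetric, or it is symmetric and $\epsilon<1/2$;
\item[(c)] $r<r_0(\pi,\epsilon)$, with any $N$ and any prior.
\end{enumerate}
There is $\alpha\in(0,1)$, depending only on $P_{Y,D}$ and $\epsilon$, such that for every memory graph and all $\tau,\B,\Lambda>0$,
\begin{equation}
 C_I\le\alpha\,C_T .
 \label{eq:main}
\end{equation}
Whenever $C_T$ is finite, it follows that
\begin{equation}
 C_T-C_I\ge(1-\alpha)C_T\ge\frac{(1-\alpha)(\epsilon_0-\epsilon)^2}{\B}>0 .
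 \label{eq:additive}
\end{equation}
In case (a) one can take $\alpha=\alpha_*$. That case includes every symmetric binary experiment at every interior target.
\end{theorem}
\begin{proof}
Take an admissible task-feasible protocol with cost $\Sigma<\infty$ and decoder $\hat y$. Let $a=\hat y(0)$ be the label of the reset state. Prune the sectors in $B_a$. The decision there becomes $a$, a posterior mode, so neither the error nor the cost increases. We keep the same decoder throughout.

\textit{Case (a).} Let $b$ be the other label. It is now output only on $U_b$. Let $q$ be the probability of this output and $e$ its conditional error. If $e>\bar r$, pool $U_b$. Pooling preserves $q$ and makes the decision independent of $D$ within $U_b$, so it lowers $e$ to $e_b$.

We thus have a protocol of cost at most $\Sigma$ with $e\le\bar r$ and gain $z=q(1-2e)\ge\delta_b$. Thin it by $\alpha_*\delta_b/z\le\alpha_*$. This preserves $e$ and reduces the gain to $\alpha_*\delta_b$. By data processing and Lemma~\ref{lem:binary},
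\begin{equation}
 I(Y;M_\tau)\ge\Phi_b(\alpha_*\delta_b,e)\ge\Phi_b(\alpha_*\delta_b,\bar r)\ge R .
\end{equation}
The resulting protocol is information-feasible and costs at most $\alpha_*\Sigma$.

\textit{Cases (b) and (c).} The decision channel of the pruned protocol lies in the compact set
\begin{equation}
 \mathcal P_a=\{W\in\mathcal W_\epsilon:W(a\mid a)\ge\beta_a\}.
\end{equation}
By Proposition~\ref{prop:recall}, no $\mathcal P_a$ contains a minimizer of \eqref{eq:R}. Hence $I\ge R+\Delta$ on $\bigcup_a\mathcal P_a$ for some $\Delta>0$. Let $W_a$ be the channel that always outputs $a$. By uniform continuity of $I$, there is $\alpha\in(0,1)$ with
\begin{equation}
 I\bigl(\alpha W+(1-\alpha)W_a\bigr)\ge R
 \qquad\text{for all $a$ and all }W\in\mathcal P_a .
\end{equation}
This choice involves only $P_{Y,D}$ and $\epsilon$. Thinning the pruned protocol by $\alpha$ realizes the displayed channel at cost at most $\alpha\Sigma$.

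Taking the infimum over protocols proves \eqref{eq:main}. Every constant decision has error at least $\epsilon_0$, so task feasibility forces $\Prob(M_\tau\ne0)\ge\epsilon_0-\epsilon$. Now \eqref{eq:transport} gives \eqref{eq:additive}.
\end{proof}

\subsection{The exact range of caps}
Wu~\cite[Proposition~9]{Wu} showed that the non-strict form of \eqref{eq:threshold} is necessary. The strict form is necessary and sufficient for finite cost, whatever the mobility budget.

\begin{proposition}[Feasibility]\label{prop:feasible}
On every memory graph, $C_T<\infty$ once $\Lambda\tau$ is large enough. For a uniform bit and a two-state memory, $C_T<\infty$ if and only if \eqref{eq:threshold} holds.
\end{proposition}
\begin{proof}
Assign distinct vertices to the labels. In each sector, activate a simple path from reset to the vertex of a posterior mode, with constant forward rates $\Lambda$ and backward rates $\zeta\Lambda$. For large $\Lambda\tau$ the error is below $\epsilon$ at $\zeta=0$, and hence for small $\zeta>0$. The mobility tends to zero with $\zeta$. For $\zeta>0$ the entropy production is finite, since it equals the decrease in relative entropy to equilibrium.

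For a uniform bit, $|A|\le(\frac12-r)\max_dk_d$, with equality for multiples of $\mathbf 1_{U_1}$. By Theorem~\ref{thm:exact}, $C_T$ is finite exactly when $\theta<1-\ee^{-\Lambda\tau}$. This is \eqref{eq:threshold}.
\end{proof}

\subsection{The binary factor is attained}
\begin{proposition}[Optimality of $\alpha_*$ for symmetric binary experiments]\label{prop:sharp}
Let $D$ be a uniform bit $Y$ flipped with probability $r$, where $0\le r<\epsilon<1/2$. Let the memory be a star with reset at its center and $n>\theta/(1-\theta)$ leaves. For all sufficiently large $\Lambda\tau$ and all $\B\ge n\Lambda\tau$,
\begin{equation}
 0<C_I=\alpha_*C_T<\infty .
\end{equation}
If $\theta<1/2$, this applies to the two-state memory.
\end{proposition}
\begin{proof}
Each edge has $m\le\Lambda$, so the mobility constraint holds automatically. For $\xi\ge0$, let $\rho(\xi)\ge0$ solve $\rho(1+\rho)=\xi$. Define $Z$ and $c_0$ by
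\begin{equation}
 \Lambda\tau=\int_0^Z\frac{\dd\xi}{1+\rho(\xi)},\qquad
 c_0=\frac1Z\int_0^Z\ln\Bigl(1+\frac1{\rho(\xi)}\Bigr)\dd\xi .
\end{equation}
Then $Z\to\infty$ as $\Lambda\tau\to\infty$. Differentiation shows that $f+1/[\xi(\ee^f-1)]$ is least at $f=\ln(1+1/\rho)$, where its second term equals $1/(1+\rho)$.

Consider a leaf with terminal occupation $k>0$ in some sector. Apply Step 1 of Theorem~\ref{thm:exact} to its edge, using only the backward cap, with $F=0$ and $\mu=k/Z$. Substituting $x=\mu\xi$ gives
\begin{equation}
 \int_0^\tau\sigma\,\dd t+\mu\Lambda\tau\ge\mu(Zc_0+\Lambda\tau).
\end{equation}
So the edge costs at least $c_0k$. Every protocol therefore has $\Sigma\ge c_0q$, where $q=\Prob(M_\tau\ne0)$.

Suppose $q<\alpha_*\theta/2$, and put $k_d=\Prob(M_\tau\ne0\mid D=d)$. The memory can be simulated from the channel that reveals $D$ with probability $k_D$ and otherwise outputs a blank. The information of that channel is convex in $(k_0,k_1)$. On the segment $k_0+k_1=2q$ it is thus largest at an endpoint, where it equals $\Phi_1((1-2r)q,r)<R$. Hence $C_I\ge c_0\alpha_*\theta/2$.

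For the task, prune sector $0$. In sector $1$, solve $\dot\xi=\Lambda(1+\rho(\xi))$ from $\xi(0)=0$, so that $\xi(\tau)=Z$. Give each leaf occupation $\mu\xi(t)$ with $\mu=\theta/(nZ)$, and backward rate $\Lambda$. The fluxes are $v=\Lambda\mu\rho(1+\rho)$ and $u=\Lambda\mu(1+\rho)^2$. For large $Z$,
\begin{equation}
 u\le\Lambda\frac\theta n\Bigl(1+\frac1{\rho(Z)}\Bigr)\le\Lambda(1-\theta).
\end{equation}
The reset occupation is at least $1-\theta$, so the forward cap holds. Decoding the center as $0$ and all leaves as $1$ gives error $\epsilon$ at cost $c_0\theta/2$. Thus $C_I\ge\alpha_*C_T$, and Theorem~\ref{thm:main} gives equality.
\end{proof}

\subsection{Sharp approach to the transport limit}
Consider a symmetric binary experiment and a two-state memory. Let $q_T$ and $q_I$ be the least values of $q$ among task-feasible and information-feasible encoders. Wu proved that $0<q_I<q_T<1/2$, and that both are attained by filling sectors in decreasing order of $s_d$~\cite[Theorems~1 and~3]{Wu}. Let $Q_1<Q_2<\cdots$ be the cumulative weights of the distinct scores in that order.

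\begin{theorem}[Exact convergence exponents]\label{thm:rate}
In this setting, fix $\epsilon,\tau,\B$ and $X\in\{T,I\}$. Assume that $q_X$ is none of the $Q_j$, which excludes finitely many targets. Put
\begin{equation}
 F=\frac{q_X}\B,\qquad
 \chi=\begin{cases}\ee^F-1,&q_X<Q_1,\\ \tanh(F/2),&q_X>Q_1.\end{cases}
\end{equation}
There are constants $0<K_1\le K_2<\infty$ such that, for all large $\Lambda$,
\begin{equation}
 K_1\ee^{-\chi\Lambda\tau}\le C_X-\frac{q_X^2}\B\le K_2\ee^{-\chi\Lambda\tau}.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:rate}. The first exponent comes from the time needed to leave exact reset at force $F$. The second is smaller because the highest-score sectors must also nearly empty the reset state.

\subsection{A concrete certificate for all feasible caps}
Wu's worked example has three independent observations with crossover probability $0.2$, so that $r=0.104$, and target $\epsilon=0.2$. It certifies a gap at $\tau=\B=1$ and $\Lambda=50$. Direct evaluation gives $\Phi_1(0.95\times0.3,\,0.104)\simeq0.1950$ and $R\simeq0.1927$. Hence $\alpha_*<0.95$, and for a two-state memory
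\begin{equation}
 C_I\le0.95\,C_T<\infty
 \qquad\text{for all }\B>0\text{ and all }\Lambda\tau>\ln(33/8)\simeq1.417 .
\end{equation}
For all other caps $C_T$ is infinite. Wu's information witness has $q=0.2944$ and $\kappa=0.92$. At the original parameters, Corollary~\ref{cor:protocol} applies to it with $\eta=10^{-5}$. This lowers the upper bound on $C_I$ from $0.09472$ to $0.08668$.

\section{Where the gap closes}
For asymmetric binary experiments, case (a) of Theorem~\ref{thm:main} leaves out the targets $r<\epsilon\le\bar r$. What can happen there depends on the prior.

\begin{theorem}[The role of the uniform prior]\label{thm:priors}
Let $N=2$ and let the memory have two states.
\begin{enumerate}
\item[(i)] If the prior is uniform, then for every experiment, every interior target, and all $\tau,\B$, one has $C_I<C_T<\infty$ for all sufficiently large $\Lambda$.
\item[(ii)] Let $p=\pi_1<1/2$. Take $D\in\{0,1\}$ with $w_1/w_0\le p^2/2$, and let $e_1=\Prob(Y=0\mid D=1)$ satisfy $p-w_1(1-2e_1)<e_1\le p$. Then $r<\bar r=e_1$, and $C_I=C_T$ for every interior target $\epsilon\le\bar r$ and all $\tau,\B,\Lambda$.
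\end{enumerate}
\end{theorem}
For the experiments in (ii), the condition $\epsilon>\bar r$ is therefore necessary as well as sufficient for a gap at feasible caps. The choice $e_1=p$ removes the gap at every interior target. So the uniform prior is the only binary prior for which the conclusion of (i) holds.

\begin{proof}
\textit{Part (i).} Let $k^T$ be a task-feasible encoder of least mass $q_T$. Its error is exactly $\epsilon$, since otherwise it could be scaled down. Let $U$ be the lighter of $U_0$ and $U_1$. The encoders $\theta\mathbf 1_U+t$, $0\le t\le1-\theta$, all have error $\epsilon$. Hence $q_T\le\theta/2<1/2$, and one of these encoders has mass in $(q_T,1/2)$.

An encoder with error $\epsilon$ and mass $q<1/2$ has information $\Phi_1(\delta_1,e)$, where $q=\delta_1/(1-2e)$ and $e<\epsilon$. By Lemma~\ref{lem:binary} this decreases strictly in $q$. So $k^T$ has information above $R$, and $\alpha k^T$ is information-feasible for some $\alpha<1$. Corollary~\ref{cor:protocol} gives $\limsup_{\Lambda\to\infty}C_I\le\alpha^2q_T^2/\B$, whereas $C_T\ge q_T^2/\B$. Proposition~\ref{prop:feasible} gives finiteness.

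\textit{Part (ii).} Here $U_b=\{b\}$ and $r=p-w_1(1-2e_1)=w_0e_0+w_1e_1$. Thus $e_0<r<e_1=\bar r$. Write $I(k_0,k_1)$ for the information of an encoder.

\textit{Step 1: $R=I(0,\theta)$.} A decision that outputs $1$ with probability $k_d$ has error
\begin{equation}
 p-w_1(1-2e_1)k_1+w_0(1-2e_0)k_0 .
\end{equation}
The decisions with error $\epsilon$ form a segment that starts at $(0,\theta)$. Moving along it transfers equal masses of both labels to output $1$. At the start, the conditional errors of outputs $1$ and $0$ are $e_1$ and $e'$, with $e'\le\epsilon\le e_1<1/2$. The derivative \eqref{eq:derivative} is therefore nonnegative there. By convexity, $(0,\theta)$ minimizes the information.

\textit{Step 2: $I(\theta,0)\le I(0,\theta)$.} Let $\gamma_d=\Prob(Y=1\mid D=d)$. Since $e_1>e_0\ge p-w_1\ge p/2$, both values lie in $[p/2,1-p/2]$. On that interval $4\le-\hbin''\le4/p$. The quantities $I(Y;M)$ and $I(Y;D\mid M)$ are Jensen gaps of $\hbin$. They lie between $2$ and $2/p$ times the respective variances $\Var\E[\gamma_D\mid M]$ and $\E\Var(\gamma_D\mid M)$.

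Put $t=1-\theta$ and $\nu=w_1/w_0$. If sector $i$ is written with probability $\theta$ and the other sector $j$ stays at reset, these two variances are
\begin{equation}
 \frac{\theta w_j}{w_j+tw_i}\Var\gamma_D
 \qquad\text{and}\qquad
 \frac t{w_j+tw_i}\Var\gamma_D .
\end{equation}
The first variance for $i=0$ is at most $\nu/t$ times its value for $i=1$. This proves the claim when $t\ge\nu/p$. The second variance for $i=1$ is at most $\nu+t$ times its value for $i=0$. When $t<\nu/p$, we have $(\nu+t)/p\le\nu(1+p)/p^2<1$, so $I(Y;D\mid M)$ is smaller for $i=1$. The identity $I(Y;M)=I(Y;D)-I(Y;D\mid M)$ then proves the claim.

\textit{Step 3: equality of the costs.} By convexity and Steps 1 and 2, $I\le R$ on $[0,\theta]^2$. Convexity and $I(0,0)=0$ then give $I<R$ on $[0,\theta)^2$. Every information-feasible protocol thus has a sector $d$ with $k_d\ge\theta$. Run the rates of that sector in sector $1$, and prune sector $0$. Since $w_1\le w_d$, neither $\Sigma$ nor $\Mob$ increases. The new encoder $(0,k_d)$ is task-feasible, so $C_T\le C_I$.
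\end{proof}

\section{Discussion}
\subsection{Why the cap drops out}
A reset memory outputs one label for free. Wherever that label is a posterior mode, writing can only add cost and error. Pruned protocols therefore favor the reset label, and under the hypotheses of Theorem~\ref{thm:main} they can be arranged to carry surplus information. Thinning converts this surplus into a lower cost. It only slows the escape from reset, so no upper bound on the rates can obstruct it.

\subsection{Other resource budgets}
None of the three operations increases the expected number of jumps. Inequality \eqref{eq:main} therefore remains valid, with the same factor, if a budget on dynamical activity is added to the mobility budget or replaces it.

\section{Limitations}
The level $r_0$ comes from a compactness argument and is not explicit. The factor in Theorem~\ref{thm:main} is shown to be optimal only for symmetric binary experiments, and within two-state memories only when $\theta<1/2$. For an asymmetric experiment on a uniform bit with $r<\epsilon\le\bar r$, the general result is limited to large caps. We give no complete classification of the multiclass experiments that have a gap. The exact cost formula and the exponents concern two-state memories, and the exponents omit finitely many targets.

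The physical restrictions of~\cite{Wu} remain. Rates can be chosen freely below the cap, edges can be switched off, and exact reset is supplied. On graphs with cycles we also allow nonconservative driving. The results concern entropy production during writing and do not determine the heat or work of a full cycle.

\section{Conclusion}
For symmetric binary experiments at interior targets, accuracy costs strictly more than its information threshold whenever it is achievable at finite cost. The separation has an optimal multiplicative bound that is independent of the rate cap, duration, mobility budget, and memory graph. A bound of the same form holds for the asymmetric and multiclass problems in Theorem~\ref{thm:main}. For every nonuniform binary prior, by contrast, there are experiments in which the information threshold gives the exact cost of writing a two-state classifier.

\appendix
\section{Complete proof of the convergence theorem}\label{app:rate}
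\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $L=\Lambda\tau$ and $c=1/(\ee^F-1)$. The two exponents are $1/c$ and $1/(1+2c)$. Below, $K$ and $K'$ denote positive constants that do not depend on $\Lambda$ and may change between steps.

Let $k^{(q)}$ fill sectors in decreasing order of score up to mass $q$, treating equal scores alike. Let $A_*(q)$ be its value of $A$. Put $\Gamma(q,A)=A$ if $X=T$, and $\Gamma=\MI$ if $X=I$. For $A\ge0$, the function $\Gamma$ increases in $A$, and feasibility means $\Gamma(q,A)\ge\Gamma_0$, where $\Gamma_0$ is $\frac12-\epsilon$ or $\ln2-\hbin(\epsilon)$. The function $\psi(q)=\Gamma(q,A_*(q))$ is below $\Gamma_0$ on $[0,q_X)$ and equals $\Gamma_0$ at $q_X$. In particular, each equation $q_X=Q_j$ holds for at most one target.

\textit{Step 1: local geometry when $q_X>Q_1$.}
Let sector $1$ have the largest score $s_1$, and let $s_*<s_1$ be the score being filled at $q_X$. Then $0<A_*(q_X)<q_X<1/2$. So $\Gamma$ is smooth near $(q_X,A_*(q_X))$, with $\partial_A\Gamma>0$. Between consecutive $Q_j$ the encoder $k^{(q)}$ is affine in $q$, so $\psi$ is convex there. It follows that $\psi'(q_X)>0$.

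Every encoder satisfies
\begin{equation}
 A-s_*q=\sum_dw_d(s_d-s_*)k_d\le A_*(q_X)-s_*q_X-w_1(s_1-s_*)(1-k_1).
\end{equation}
A feasible encoder with $A\ge0$ has $q\ge q_X$. If $q$ is near $q_X$, the implicit function theorem also gives $A\ge A_*(q_X)-K'(q-q_X)$. Combining these inequalities,
\begin{equation}
 1-k_1\le K(q-q_X).
 \label{eq:stability}
\end{equation}
After enlarging $K$, this holds for all feasible encoders with $A\ge0$.

\textit{Step 2: upper bounds.}
If $q_X<Q_1$, the encoder $k^{(q_X)}$ has $\kappa=q_X/Q_1<1$. For large $L$, Corollary~\ref{cor:protocol} applies with $\eta=K\ee^{-L/c}$.

If $q_X>Q_1$, define $\eta$ by $L=c+(1+2c)\ln(1/\eta)$. Since $\psi'(q_X)>0$, the encoder $(1-\eta)k^{(q_X+K\eta)}$ is feasible for a large fixed $K$ and all small $\eta$. Its mass lies in $[q_X,q_X+K\eta]$, so its constant in Corollary~\ref{cor:protocol} is at most $c$. Condition \eqref{eq:time} thus holds with $\kappa=1-\eta$, and $C_X\le q_X^2/\B+K'\eta$.

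\textit{Step 3: a pointwise estimate.}
Put $H=(F+1)(1+c)^2/4$. We claim that
\begin{equation}
 g_{F,\mu}(x)-2F\ge\ell-H\ell^2
 \qquad\text{for }\ell=\frac{\mu c}x\text{ and for }\ell=\frac{\mu(1+c)}{1-x}.
 \label{eq:pointwise}
\end{equation}
These values of $\ell$ are $\mu$ times the two branches of $T(x,F)$. The left side is the infimum over $f$ of $(f-F)^2/f+\mu T(x,f)$. For $f\le F$, this expression is at least $\ell$. For $f=F+z$ with $0\le z\le1$, the tangent line to the convex branch gives $\mu T\ge\ell(1-(1+c)z)$. The expression is then at least
\begin{equation}
 \frac{z^2}{F+1}+\ell-\ell(1+c)z\ge\ell-H\ell^2 .
\end{equation}
For $z\ge1$ it is at least $1/(F+1)\ge1/(4H)\ge\ell-H\ell^2$. This proves the claim.

\textit{Step 4: lower bounds.}
Take a feasible encoder of finite cost. In \eqref{eq:dual}, use the present $F$, put $\mu_d=\mu$ in one sector, and put zero in the others. This gives
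\begin{equation}
 C(k)-\frac{q_X^2}\B\ge2F(q-q_X)+w_dE_d(\mu),\qquad
 E_d(\mu)=\int_0^{k_d}(g_{F,\mu}-2F)\,\dd x-\mu L .
 \label{eq:excess}
\end{equation}
The integrand is nonnegative, and $q\ge q_X$.

Suppose $q_X<Q_1$, and choose a sector with $k_d\ge q_X$. For $0<\mu<q_X$, integrating the first form of \eqref{eq:pointwise} over $[\mu,q_X]$ gives
\begin{equation}
 E_d(\mu)\ge\mu\bigl[c\ln(1/\mu)-K-L\bigr].
\end{equation}
With $\mu=\ee^{-(L+K+1)/c}$, the excess cost is at least $\mu\min_dw_d$.

Suppose $q_X>Q_1$. Applying the symmetry if necessary, assume $A\ge0$. If $0<\mu<1/2$ and $k_1\ge1-\mu$, integrate the first form of \eqref{eq:pointwise} over $[\mu,1/2]$ and the second over $[1/2,1-\mu]$. The result is
\begin{equation}
 E_1(\mu)\ge\mu\bigl[(1+2c)\ln(1/\mu)-K'-L\bigr].
\end{equation}
Choose $\mu=\ee^{-(L+K'+1)/(1+2c)}$. If $k_1\ge1-\mu$, the excess cost is at least $w_1\mu$. Otherwise \eqref{eq:stability} gives $q-q_X\ge\mu/K$, and \eqref{eq:excess} with zero multiplier gives an excess of at least $2F\mu/K$. Taking the infimum over feasible encoders completes the proof.
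\end{proof}

\end{document}
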